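\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{State Feedback Control of Jet Engine Stall and Surge:\\
A Short Stability Proof Using a Lur'e--Postnikov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotating stall and surge prevent a jet engine compressor from operating
safely at its peak pressure rise. For the three-state Moore--Greitzer model,
Maggiore and Passino proved that a two-gain state feedback law, subject to
four inequalities, stabilizes the peak from every initial state with
nonnegative squared stall amplitude. We give a short proof of their theorem.
Our Lyapunov function contains the integral of the closed-loop flow
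nonlinearity. The coupling between flow and pressure then cancels exactly,
and the derivative is bounded by a single quadratic form. For gains
$k_2>k_1>0$ the proof requires only
$(1+6/k_1)^2+k_1/(k_2-k_1)<4$, which follows from the original inequalities.
Every $k_1>6$ is admissible when $k_2$ is large enough, and the constant $6$
cannot be lowered.
\end{abstract}

\section{Introduction and Problem Description}

This paper concerns the suppression by feedback of rotating stall and surge
in axial compressors. In rotating stall, a cell of reduced flow travels
around the annulus and the pressure rise drops. In surge, the mean flow
through the whole machine oscillates. The standard low order description of
both phenomena is the three-state model (MG3) of Moore and Greitzer
\cite{MooGre86}. Compressor controllers have been derived from linearized
models (e.g., \cite{EpsWilGre89}), from bifurcation theory (e.g.,
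\cite{LiaAbe96}), and from Lyapunov functions (e.g.,
\cite{KrsKanKok95,KrsFonKokPad98}). The work of Maggiore and Passino
\cite{MagPas00} (see also \cite{MagPas00acc,MagPas03}) belongs to the last
group. Their Theorem~1 provides a globally stabilizing state feedback law,
which they combine with an observer to control the compressor from pressure
measurements.

The only proof of this theorem that we know of is theirs. It uses a Lyapunov
function with a free parameter, estimates the cross terms in its derivative by
five applications of Young's inequality, and then tests a remaining quadratic
form for definiteness. The outcome is a system of four inequalities in the
two gains and the free parameter. Here we prove the same theorem, for the
same control law, with a Lyapunov function that has no free parameter and
produces no cross term between flow and pressure. Apart from two one-line
properties of a cubic, the argument consists of completing two squares. It
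also covers a larger set of gains.

The equations of MG3 are
\begin{equation}
\dot\Phi=-\Psi+\Psi_C(\Phi)-3\Phi R,\qquad
\dot\Psi=\frac{1}{\beta^2}(\Phi-\Phi_T),\qquad
\dot R=\sigma R(1-\Phi^2-R).
\label{eq:mg3}
\end{equation}
The states are the mass flow $\Phi$, the plenum pressure rise $\Psi$, and the
squared stall amplitude $R\ge0$. The throttle flow $\Phi_T$ is the input, and
$\Psi_C(\Phi)=\Psi_{C_0}+1+\frac32\Phi-\frac12\Phi^3$ is the compressor
characteristic. We allow any positive $\sigma$ and $\beta$; the values in
\cite{MagPas00} are $7$ and $1/\sqrt2$. The point to be stabilized is the
peak $R=0$, $\Phi=1$, $\Psi=\Psi_{C_0}+2$. In terms of $\phi=\Phi-1$,
$\psi=\Psi-\Psi_{C_0}-2$, and $u=\Phi_T-1$, it is the origin of
\begin{equation}
\begin{split}
\dot R&=-\sigma R^2-\sigma R(2\phi+\phi^2),\\
\dot\phi&=-\psi-\tfrac32\phi^2-\tfrac12\phi^3-3R\phi-3R,\\
\dot\psi&=-\frac{1}{\beta^2}(u-\phi).
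\end{split}
\label{eq:sys}
\end{equation}
Since $R$ is a squared amplitude, the state space is
$\A=\{(R,\phi,\psi)\in\RR^3\mid R\ge0\}$. As in \cite{MagPas00},
\emph{asymptotically stable with domain of attraction $\A$} means that the
origin is Lyapunov stable relative to $\A$, and that every solution starting
in $\A$ exists for all $t\ge0$, stays in $\A$, and tends to the origin.

\section{State Feedback Control Design}

A backstepping controller for \eqref{eq:sys} appears in
\cite{KrsKanKok95}, and linear feedback of $\phi$ and $\psi$ is analyzed in
\cite{KrsFonKokPad98}. Maggiore and Passino add a multiple of $R\phi$ to a
linear law and obtain
\begin{equation}
\bar u=(1-\beta^2k_1k_2)\phi+\beta^2k_2\psi+3\beta^2k_1R\phi .
\label{eq:control}
\end{equation}
They assume that, for some constant $C$,
\begin{align}
&k_1>\frac{17}{8}+\frac{(2C\sigma+3)^2}{2},\label{eq:old1}\\
&\Big(C\sigma-\frac{105}{64}\Big)k_1^2
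+\frac34\Big(-\frac12C\sigma+\frac{21}{4}\Big)k_1-(C\sigma+3)^2>0,
\label{eq:old2}\\
&k_2>k_1+\frac94k_1^2+\frac{9k_1}{4k_1-9/2}+\frac{(k_1^2-1)^2}{4},
\label{eq:old3}\\
&C>\frac{3}{2\sigma}.\label{eq:old4}
\end{align}
Their theorem is the last assertion of the following one.

\begin{thm}\label{thm:main}
Let $\sigma,\beta>0$, and let $k_2>k_1>0$ satisfy
\begin{equation}
\Big(1+\frac{6}{k_1}\Big)^2+\frac{k_1}{k_2-k_1}<4 .
\label{eq:gain}
\end{equation}
Then the origin of \eqref{eq:sys} with $u=\bar u$ is asymptotically stable
with domain of attraction $\A$. In particular, this conclusion holds whenever
\eqref{eq:old1}--\eqref{eq:old4} hold.
\end{thm}

\begin{proof}
Put $a=1+6/k_1$ and $m=(k_2-k_1)/k_1>0$. Condition \eqref{eq:gain} reads
$a^2+1/m<4$, and it forces $k_1>6$. With
\[
\tilde\psi=\psi-k_1\phi,\qquad
h=h(\phi)=k_1\phi+\tfrac32\phi^2+\tfrac12\phi^3,
\]
the control law gives $\dot\psi=-k_2\tilde\psi-3k_1R\phi$, and hence
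\begin{equation}
\dot\phi=-\tilde\psi-h-3R-3R\phi,\qquad
\dot{\tilde\psi}=k_1\,(-m\tilde\psi+h+3R).
\label{eq:closed}
\end{equation}
For every real $\phi$ we have
\begin{equation}
\phi h\ge\big(k_1-\tfrac98\big)\phi^2,\qquad
2\phi+\phi^2\ge-\frac{2}{k_1}\,|h| .
\label{eq:cubic}
\end{equation}
In the first inequality the two sides differ by
$\frac12\phi^2(\phi+\frac32)^2$. The second is clear for $\phi\ge0$, and for
$\phi<0$ it follows from $k_1(2\phi+\phi^2)-2h=\phi^2(k_1-3-\phi)\ge0$.

Consider the function
\begin{equation}
V=\frac{9}{\sigma}R+\int_0^\phi h(s)\,ds+\frac{1}{2k_1}\tilde\psi^2 .
\label{eq:V}
\end{equation}
By \eqref{eq:cubic} the integral is at least $\frac12(k_1-\frac98)\phi^2$, so
$V$ is positive definite on $\A$ and the sets $\{V\le K\}\cap\A$ are compact.
When we differentiate $V$, the two terms in $h\tilde\psi$ cancel. Using
$R\ge0$ and \eqref{eq:cubic}, we find
\begin{align}
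\dot V&=-9R^2-h^2-m\tilde\psi^2+3R\tilde\psi
-3R\big[\,h+\phi h+3(2\phi+\phi^2)\,\big]\nonumber\\
&\le-9R^2-h^2-m\tilde\psi^2+3R\tilde\psi+3aR|h|\nonumber\\
&=-\Big(|h|-\frac{3a}{2}R\Big)^2-m\Big(\tilde\psi-\frac{3}{2m}R\Big)^2
-\frac94\Big(4-a^2-\frac1m\Big)R^2 .
\label{eq:Vdot}
\end{align}
The last line is negative unless $R=h=\tilde\psi=0$, which by
\eqref{eq:cubic} happens only at the origin.

The usual Lyapunov argument now applies on $\A$. This set is invariant,
because $R(t)=R(0)\exp\big(-\sigma\int_0^t(R+2\phi+\phi^2)\,d\tau\big)$. The
compact sets $\{V\le K\}\cap\A$ are therefore positively invariant, and they
shrink to the origin as $K\downarrow0$. This gives existence for all $t\ge0$
and stability. Along each solution $V\to0$, since otherwise the solution
would stay in a compact subset of $\A\setminus\{0\}$, where $\dot V$ has a
negative maximum. Thus every solution in $\A$ tends to the origin.

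For the last assertion, \eqref{eq:old1} and \eqref{eq:old4} give $k_1>20$,
and then \eqref{eq:old3} gives $k_2>2k_1$. The left side of \eqref{eq:gain}
is therefore less than $(1.3)^2+1<4$.
\end{proof}

\begin{rem}
The Lyapunov function of \cite{MagPas00} is
\begin{equation}
V_{\rm MP}=CR+\tfrac12\phi^2+\tfrac{k_1}{8}\phi^4+\tfrac12\tilde\psi^2 .
\label{eq:VMP}
\end{equation}
From that paper we have kept the term linear in $R$ and the use of the
invariance of $\A$. The variable $\tilde\psi$, the square behind the first
inequality in \eqref{eq:cubic}, and the quartic term in \eqref{eq:VMP} go
back to Krsti\'c, Kanellakopoulos, and Kokotovi\'c
\cite[Section~2.4.3]{KrsKanKok95}. The idea of exploiting the compressor
nonlinearity instead of cancelling it by feedback is developed further in
\cite{KrsFonKokPad98}. Adding the integral of a nonlinearity to a quadratic
function is the classical device of Lur'e and Postnikov \cite{LurPos44}.

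The simplification comes from noticing that the same function $h$ drives both
equations in \eqref{eq:closed}, with opposite signs. The quartic term in
\eqref{eq:VMP} cancels only the cubic part of this coupling, and leaves terms
in $\phi\tilde\psi$ and $\phi^2\tilde\psi$ to be dominated by a large $k_2$.
The integral in \eqref{eq:V} cancels all of it. Inequalities \eqref{eq:cubic}
then bound the stall terms by means of $h$ as well, so the powers of $\phi$
never have to be estimated separately.
\end{rem}

\begin{rem}\label{rem:sharp}
Solving for $k_2$ shows that the hypotheses $k_2>k_1>0$ and \eqref{eq:gain}
are equivalent to
\begin{equation}
k_1>6,\qquad k_2>k_1+\frac{k_1^3}{3(k_1-6)(k_1+2)} .
\label{eq:solved}
\end{equation}
The constant $6$ cannot be lowered: if $1<k_1<6$, then for every $k_2>0$ the
closed-loop system has a stalled equilibrium in $\A$. Indeed, on the curve
$R=-\phi(2+\phi)$, $\tilde\psi=-3(k_1/k_2)R\phi$ we have
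$\dot R=\dot\psi=0$ and $\dot\phi=-\phi F(\phi)$, where
\[
F(\phi)=k_1+\tfrac32\phi+\tfrac12\phi^2
-3(2+\phi)\big(1+(1-k_1/k_2)\phi\big).
\]
Since $F(-2)=k_1-1>0$ and $F(0)=k_1-6<0$, the function $F$ has a zero in
$(-2,0)$, and $R>0$ there. We do not claim that the bound on $k_2$ in
\eqref{eq:solved} is sharp.
\end{rem}

\section{Connection with Output Feedback Design}

To prepare for output feedback, Maggiore and Passino place two integrators at
the input, $u=z_1$, $\dot z_1=z_2$, $\dot z_2=v$, and backstep through them
using $V_{\rm MP}$. Written out, their law is
\begin{equation}
\tilde z_1=z_1-\bar u,\qquad
\alpha=-k_3\tilde z_1+\frac{\tilde\psi}{\beta^2}+\dot{\bar u},\qquad
\tilde z_2=z_2-\alpha,\qquad
v=\dot\alpha-\tilde z_1-k_4\tilde z_2,
\label{eq:ext}
\end{equation}
where $k_3,k_4>0$ and the derivatives are taken along the extended system.
The function \eqref{eq:V} can replace $V_{\rm MP}$ in this step too, with no
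change in the controller. Assume the hypotheses of Theorem~\ref{thm:main},
and let $\bar V=k_1V+\frac12\tilde z_1^2+\frac12\tilde z_2^2$. The input
error $\tilde z_1$ adds $-\tilde\psi\tilde z_1/\beta^2$ to the derivative of
$k_1V$, while
\[
\dot{\tilde z}_1=-k_3\tilde z_1+\tilde z_2+\tilde\psi/\beta^2,\qquad
\dot{\tilde z}_2=-\tilde z_1-k_4\tilde z_2 .
\]
Consequently
$\dot{\bar V}=k_1\dot V|_{u=\bar u}-k_3\tilde z_1^2-k_4\tilde z_2^2$, which
is negative definite on $\A\times\RR^2$ by \eqref{eq:Vdot}. The Lyapunov
argument used above shows that the origin of the extended system is
asymptotically stable with domain of attraction $\A\times\RR^2$.

This is the state feedback property on which the design in
\cite[Section~3]{MagPas00} is built. The remaining step there is an
application of the general separation theorem of \cite{MagPas00th}, which we
neither use nor reprove. That step involves an observer projection set which
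depends on the closed loop, and the set would have to be chosen again for new
gains.

\section{Numerical Results}

We close by evaluating the two sets of gain conditions. For large $k_1$, the
lower bound on $k_2$ behaves like $k_1^4/4$ in \eqref{eq:old3} and like
$4k_1/3$ in \eqref{eq:solved}. The table lists the smallest integer $k_2$
that each set admits.
\begin{center}
\begin{tabular}{l|cccc}
$k_1$ & $7$ & $9$ & $12$ & $25$\\ \hline
Conditions \eqref{eq:old1}--\eqref{eq:old4} & none & none & none & $98\,778$\\
Condition \eqref{eq:gain} & $20$ & $17$ & $19$ & $36$
\end{tabular}
\end{center}
In the last column one may take $C\sigma=7/4$. The simulations in
\cite{MagPas00} use $k_1=25$ and $k_2=1.1\cdot10^5$, and Remark~2 of that
paper observes that much smaller gains work in practice.
Theorem~\ref{thm:main} confirms this for state feedback: with the same $k_1$,
the gain $k_2=36$ already guarantees convergence from all of $\A$.

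\end{document}
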